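\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb R}\def\E{\mathbb E}\def\Uc{\mathcal U}\def\Cc{\mathcal C}
\def\X{\mathbf X}\def\W{\mathbf W}\def\T{\mathbf T}\def\V{\mathbf V}
\def\C{\mathbf C}\def\I{\mathbf I}\def\M{\mathbf M}\def\G{\mathbf G}
\def\Z{\mathbf Z}\def\Hb{\mathbf H}\def\Pb{\mathbf P}\def\D{\mathbf D}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\w{\mathbf w}
\def\e{\mathbf e}\def\f{\mathbf f}\def\g{\mathbf g}
\def\ab{\mathbf a}\def\bb{\mathbf b}\def\ub{\mathbf u}
\def\one{\mathbf 1}\def\zero{\mathbf 0}
\def\xib{\boldsymbol\xi}\def\thb{\boldsymbol\theta}
\def\wh{\widehat{\mathbf w}}\def\wls{\mathbf w_{\mathrm{LS}}}
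\def\tr{\mathrm{tr}}\def\MSE{\mathrm{MSE}}\def\Var{\mathrm{Var}}
\def\dist{\mathrm{dist}}\def\rank{\mathrm{rank}}

\title{Minimax experimental design within $d+6$ responses:\\
Arbitrary noise at the cost of independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given $n$ experiments in $\R^d$ and want an unbiased estimate of
the least squares solution from a few of their responses, which may follow
any distribution. Derezi\'nski, Clarkson, Mahoney and Warmuth showed that
$O(d\log n+\phi/\epsilon)$ responses keep the excess mean squared error
below $\epsilon$ times the total noise, where $\phi$ is the trace of the
inverse Gram matrix. We replace this guarantee with one that is optimal for
every matrix and every pattern of noise levels, up to $d+6$ responses.
Whatever an unbiased design of expected size $k$ achieves under independent
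centered noise, one design of size at most $k+d+6$ achieves under arbitrary
noise with the same coordinatewise second moments. The design is sampled in
expected polynomial time by a randomized elimination procedure. It reduces
the size above to at most $\lceil\phi/\epsilon\rceil+d+6$, and it comes
within $d+6$ responses, and within a factor of $2+6/d$, of the
minimax-optimal size on every instance. Both guarantees are essentially the
best possible in polynomial time: for every $\delta>0$, it is NP-hard to
approximate the minimax-optimal size from above within $(1-\delta)d$
responses or within a factor of $2-\delta$.
\end{abstract}

\section{Introduction}

A fixed design regression problem consists of a matrix
$\X\in\R^{n\times d}$ of rank $d$, whose rows $\x_i^\top$ describe $n$
experiments, and a random vector $\y\in\R^n$ of responses. We require only
that $\y$ have a finite second moment. The target is
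$\w^*=\X^\dagger\E[\y]$, where $\X^\dagger=(\X^\top\X)^{-1}\X^\top$, and
the noise is $\xib=\y-\X\w^*$. The noise variables may be correlated, have
unequal variances and have nonzero means. In particular, $\y$ may be a
fixed vector chosen by an adversary. With access to all responses one would
use the least squares estimator $\wls=\X^\dagger\y$. Experimental design
asks what is lost when only $k$ of them can be observed.

\begin{definition}[\citealp{dcmw}]
A random experimental design of size $k$ is a pair $(S,\wh)$, drawn
independently of $\y$, in which $S\subseteq[n]$ always has at most $k$
elements and $\wh$ maps the observed responses $\y_S$ to $\R^d$. It is
unbiased if $\E[\wh(\y_S)]=\w^*$ for every response vector $\y$.
\end{definition}

Write $\MSE[\wh]=\E\|\wh(\y_S)-\w^*\|^2$. Since fixed responses are
allowed, an unbiased design has $\E[\wh(\y_S)\mid\y]=\wls$. Its
\emph{excess error} is therefore
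\[
\Delta(\y)=\MSE[\wh]-\MSE[\wls]=\E\|\wh(\y_S)-\wls\|^2 .
\]
The influence of the $i$th response on $\wls$ is measured by its
\emph{inverse score}
$v_i=\|\X^\dagger\e_i\|^2=\x_i^\top(\X^\top\X)^{-2}\x_i$. These scores sum
to $\phi=\tr((\X^\top\X)^{-1})$. Our starting point is the following
result.

\begin{theorem}[\citealp{dcmw}]\label{t:old}
For every $\X$ and $\epsilon>0$, some unbiased design of size
$O(d\log n+\phi/\epsilon)$ satisfies
\begin{equation}\label{eq:uniform}
\Delta(\y)\le\epsilon\cdot\E\|\xib\|^2
\qquad\text{for every response vector }\y.
\end{equation}
\end{theorem}

The term $\phi/\epsilon$ has the right order for some matrices, but the
theorem does not say how many responses a given matrix requires. Also,
\eqref{eq:uniform} charges the same price for noise in every experiment,
including experiments that hardly affect $\wls$. We address both points.

\subsection{From independent noise to arbitrary responses}

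Our benchmark is a classical lower bound from survey sampling, which
concerns independent noise. Call $p\in[0,1]^n$ an \emph{allocation} if
$p_i>0$ whenever $v_i>0$. Terms with $v_i=0$ in the sums below are read as
zero.

\begin{proposition}[after \citealp{gj}]\label{p:gj}
Let $\xi_1,\dots,\xi_n$ be independent and centered. Every unbiased design
with inclusion probabilities $p_i=\Pr(i\in S)$ has
\[
\Delta(\y)\ \ge\ \sum_{i=1}^n\Big(\frac1{p_i}-1\Big)v_i\,\E[\xi_i^2].
\]
\end{proposition}

Appendix~\ref{a:lower} gives a proof that also covers adaptive querying.
The right-hand side is the excess error of an oracle that knows $\w^*$,
includes each $i$ independently with probability $p_i$, and returns
$\w^*+\sum_{i\in S}\X^\dagger\e_i\,\xi_i/p_i$. Our main result attains
this value without an oracle, with a hard limit on the size, and for
arbitrary noise.

\begin{theorem}\label{t:main}
For every $\X$ and every allocation $p$, there is an unbiased design of
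size $\lceil\sum_ip_i\rceil+d+6$ such that, for \textbf{every} response
vector $\y$,
\begin{equation}\label{eq:main}
\Delta(\y)\ \le\ \sum_{i=1}^n\Big(\frac1{p_i}-1\Big)v_i\,\E[\xi_i^2].
\end{equation}
The design depends only on $\X$ and $p$, and its estimator is linear in
$\y_S$.
\end{theorem}

Take any unbiased design whose expected size is at most an integer $k$, and
let $p$ be its inclusion probabilities. Theorem~\ref{t:main} gives a single
design of size $k+d+6$ whose error under any noise is at most the error of
the original design under independent centered noise with the same values
$\E[\xi_i^2]$. The term $d+6$ in the theorem cannot be lowered below $d-1$
(Appendix~\ref{a:lower}). Different allocations suit different response
models.

\begin{enumerate}
\item \emph{Bounded total noise.} For $p_i=v_i/(v_i+\epsilon)$, every
nonzero coefficient in \eqref{eq:main} equals $\epsilon$. So the guarantee
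of Theorem~\ref{t:old}, which includes worst-case regression, holds at size
\begin{equation}\label{eq:K}
\lceil K_\epsilon\rceil+d+6,\qquad\text{where}\quad
K_\epsilon=\sum_{i=1}^n\frac{v_i}{v_i+\epsilon}\le\frac\phi\epsilon .
\end{equation}

\item \emph{Bounded noise in each experiment.} Suppose that
$\E[\xi_i^2]\le\sigma_i^2$ for known $\sigma_i>0$, and let $k>d+6$. The
Neyman-type allocation
$p_i=\min\{1,(k-d-6)\sigma_i\sqrt{v_i}/\sum_j\sigma_j\sqrt{v_j}\}$ gives a
design of size $k$ with
\[
\Delta(\y)\le\frac{\big(\sum_i\sigma_i\sqrt{v_i}\big)^2}{k-d-6}.
\]
Even for equal $\sigma_i=\sigma$, this can be smaller by an unbounded
factor than \emph{any} valid bound of the form \eqref{eq:uniform}. Let
$d=1$, let $\X$ have $2k$ entries equal to $1$ and the rest equal to $1/n$,
and put $v=\|\X\|^{-4}$. Corollary~\ref{c:minimax} below forces
$\epsilon\ge v$ at size $k$, so \eqref{eq:uniform} gives at best
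$n\sigma^2v$. Our bound is at most $\sigma^2v(2k+1)^2/(k-7)$, which is
smaller by a factor of order $n/k$.

\item \emph{Partially known noise levels.} Suppose we know only that
$(\E[\xi_i^2])_{i\le n}$ lies in a set $\Cc$. The convex program
\[
\inf_{p:\ \sum_ip_i\le k}\ \ \sup_{(\sigma_i^2)\in\Cc}\ \
\sum_i\Big(\frac1{p_i}-1\Big)v_i\sigma_i^2
\]
bounds the minimax excess error of unbiased designs from below at size $k$,
and from above at size $k+d+6$.
\end{enumerate}

As in \citet{dcmw}, replacing $\X$ by $\X(\X^\top\X)^{-1/2}$ turns these
statements into statements about the prediction error
$\E\|\X(\wh-\w^*)\|^2$. The leverage scores
$\x_i^\top(\X^\top\X)^{-1}\x_i$ then take the place of $v_i$, and $d$ takes
the place of $\phi$.

\subsection{Approximability of the minimax-optimal design}

\citet{dcmw} proposed ranking unbiased designs of a given size by the best
$\epsilon$ in \eqref{eq:uniform}, and raised the question of finding an
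optimal or nearly optimal design. We study this criterion through its
inverse function.

\begin{definition}
The minimax-optimal size $k^*(\X,\epsilon)$ is the smallest size of an
unbiased design satisfying \eqref{eq:uniform}. The estimator may be
nonlinear, and there is no limit on computation.
\end{definition}

\begin{corollary}\label{c:minimax}
For every $\X$ and $\epsilon>0$,
\[
\max\{d,\lceil K_\epsilon\rceil\}\ \le\ k^*(\X,\epsilon)\ \le\
\lceil K_\epsilon\rceil+d+6 .
\]
\end{corollary}

Thus the size in \eqref{eq:K} is at most $k^*+d+6$, and at most
$(2+6/d)k^*$. One might hope that a better formula would close the
remaining gap of about $d$. Our second theorem shows that no efficiently
computable formula closes even a constant fraction of it, unless
$\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t:hard}
Fix $\delta\in(0,\frac12)$. Given a rational matrix $\X\in\R^{n\times d}$
of rank $d$ and a rational $\epsilon>0$, it is NP-hard to distinguish
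\[
k^*(\X,\epsilon)\le(1+\delta)d\qquad\text{from}\qquad
k^*(\X,\epsilon)\ge(2-\delta)d .
\]
\end{theorem}

Together, these results identify the threshold of polynomial-time
approximation for large $d$: it is $d$ additively and $2$ multiplicatively.
Their proofs are in Appendices~\ref{a:lower} and~\ref{a:hard}.

\subsection{Construction and efficiency}\label{s:construction}

Our estimator is $\W\y$ for a random $d\times n$ matrix $\W$ with few
nonzero columns. We start from $\W=\X^\dagger$ and repeat two operations:
\begin{enumerate}
\item \emph{Elimination:} a selected column is either removed or slightly
enlarged, at random. The other columns are corrected so that $\W\X=\I$
continues to hold.
\item \emph{Redistribution:} the part of the error allowance in
\eqref{eq:main} that has not yet been spent is divided among the remaining
columns.
\end{enumerate}
The main difficulty is to reach the prescribed size on \emph{every} run
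while staying within the allowance for every $\y$. We do this with a
potential function that certifies how many more columns can be removed.
Sampling one design takes $O(n^3(d^2+\log n)\log n)$ operations in
expectation, in real arithmetic with square roots and biased coins. This is
slower than the volume sampling used for Theorem~\ref{t:old}. Our gains are
in the number of responses and in the error.

It matters that the columns of $\W$ can change direction. If they are only
rescaled, then $\W\X=\I$ imposes $d(d+1)/2$ constraints on the scalar
weights. Paying for that many responses buys control of the whole
covariance matrix, as we show in Appendix~\ref{a:cov}.

\begin{proposition}\label{p:cov}
For every $\X$ and allocation $p$, some unbiased design of size
$\lceil\sum_ip_i\rceil+d(d+1)/2+6$ with a linear estimator satisfies, for
every $\y$,
\[
\Var[\wh]-\Var[\wls]\ \preceq\
\sum_i\Big(\frac1{p_i}-1\Big)\E[\xi_i^2]\,
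(\X^\dagger\e_i)(\X^\dagger\e_i)^\top .
\]
For $n\ge d(d+1)/2$ and almost every $\X$, every unbiased design with a
linear estimator and this guarantee has size at least $d(d+1)/2$, whatever
the allocation.
\end{proposition}

\section{Related work}

\paragraph{Unbiased subsampled least squares.}
\citet{dw} showed that volume sampling gives unbiased estimators for
arbitrary fixed responses. Theorem~\ref{t:old} combines it with i.i.d.\
sampling, and the response model, inverse scores and minimax criterion used
here all come from \citet{dcmw}. For prediction error, \citet{dwh} improved
the size to $O(d\log d+d/\epsilon)$. If bias is allowed, $O(d/\epsilon)$
responses suffice for prediction error \citep{cp}, and \citet{cd} obtained
the optimal leading constant as $\epsilon\to0$. These are bounds in terms
of the total noise, and they do not compare a design with the best design
for the given matrix.

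\paragraph{Classical experimental design.}
Under a correctly specified linear model one optimizes over deterministic
subsets. For approximation algorithms and hardness in that setting, see
\citet{alsw} and \citet{nst}. A deterministic subset that omits a nonzero
row cannot be unbiased for arbitrary responses, so the optimization problem
here is a different one.

\paragraph{Survey sampling.}
The bound of \citet{gj} was proved for population totals. Regression
estimators attain it asymptotically under model and regularity assumptions
\citep{if,adht}. \citet{al} determine the minimax unbiased strategy for a
total with bounded outcomes, using independent sampling around known
midpoints. In Theorem~\ref{t:main} the center $\X\w^*$ is unknown, the
target is a vector, the size is bounded on every draw, and the bound holds
at finite $n$.

\paragraph{Randomized rounding with linear constraints.}
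Martingales that preserve linear statistics underlie the cube method
\citep{dt}, and the Gram--Schmidt walk design \citep{hssz} has variance
bounded by a ridge regression loss. \citet{wl} study unbiased
sparsification of a probability vector that preserves given statistics on
every draw, and determine its worst-case covariance. This is the closest
formulation to Theorem~\ref{t:sparse} below, which sparsifies a matrix with
any number of rows and allows a separate error allowance for each column.
We borrow several techniques. Sampling by backward elimination appears in
\citet{tille} and \citet{dw}. Our correction after removing a column is the
standard least squares update, used for pruning by \citet{hs}. Finding a
step that preserves a potential by averaging over the candidates follows
\citet{bss}.

\section{Randomized elimination}\label{s:elim}

It is convenient to separate the linear map being estimated from the
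subspace on which the estimate must be exact. We prove the following
statement, in which the number of rows $m$ does not affect the size.

\begin{theorem}\label{t:sparse}
Let $\T\in\R^{m\times n}$, let $\Uc\subseteq\R^n$ be a subspace of
dimension at most $d$, and let $p\in[0,1]^n$ have $p_j>0$ whenever
$\T\e_j\ne\zero$. There is a random matrix $\W$ with at most
$\lceil\sum_jp_j\rceil+d+6$ nonzero columns such that $\E[\W]=\T$ and, for
all $\y\in\R^n$,
\[
\E\|(\W-\T)\y\|^2\le\min_{\f\in\Uc}\ \sum_{j:\,\T\e_j\neq\zero}
\Big(\frac1{p_j}-1\Big)\|\T\e_j\|^2(y_j-f_j)^2 .
\]
\end{theorem}

\begin{definition}
A state $\omega=(S,\W,c)$ consists of a set $S\subseteq[n]$, an $m\times n$
matrix $\W$ whose columns outside $S$ vanish, and weights $c_j>0$ for
$j\in S$. Its remaining allowance is
\[
L_\omega(\y)=\min_{\f\in\Uc}\sum_{j\in S}c_j(y_j-f_j)^2 .
\]
\end{definition}

Given a state, we identify $\W$ with its columns in $S$. Let
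$\C=\mathrm{diag}(c_j)_{j\in S}$ and $\V=\W\C^{-1/2}$. Let $\Pb$ be the
orthogonal projection of $\R^S$ onto the orthogonal complement of
$\{\C^{1/2}\f_S:\f\in\Uc\}$. Put
\[
a_j=\|\V\e_j\|^2,\qquad h_j=P_{jj}=\|\Pb\e_j\|^2 .
\]
Then $0\le h_j\le1$ and $\sum_{j\in S}(1-h_j)\le d$.

An elimination step has three parameters: an index $i\in S$, a probability
$\eta>0$ and a scale $s>0$. We call them \emph{admissible} if
\begin{equation}\label{eq:admissible}
\eta s<h_i\qquad\text{and}\qquad\eta(1+b_i)<1,
\qquad\text{where } b_i=a_i/h_i .
\end{equation}
For admissible parameters define the positive numbers
\[
\lambda=\frac\eta{1-\eta},\qquad s^+=\frac{1-\eta s}{1-\eta},\qquad
\rho=\frac{1-\lambda b_i}{1-\eta},
\]
and, for real $\theta$, the matrices
\[
\V(\theta)=\V+\frac\theta{h_i}\V\e_i\e_i^\top\Pb,\qquad
\W(\theta)=\V(\theta)\C^{1/2}.
\]
The $i$th column of $\V(\theta)$ is $(1+\theta)\V\e_i$. The step moves to
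\[
\omega'=\begin{cases}
\omega^-=\big(S\setminus\{i\},\ \W(-1),\ (sc_j)_{j\ne i}\big)
&\text{with probability }\eta,\\[1mm]
\omega^+=\big(S,\ \W(\lambda),\ c^+\big)&\text{with probability }1-\eta,
\end{cases}
\]
where
\begin{equation}\label{eq:cplus}
c_j^+=s^+c_j\quad(j\ne i),\qquad
\frac{c_i}{c_i^+}=\frac1{s^+}+\frac1{h_i}\Big(\frac1\rho-\frac1{s^+}\Big).
\end{equation}
The weight $c_i^+$ is finite and positive. Indeed, the last expression
multiplied by $s^+h_i$ equals $h_i-1+s^+/\rho\ge h_i-\eta s>0$.

\begin{lemma}\label{l:step}
For an admissible step, the new matrix $\W'$ satisfies $\E[\W']=\W$ and
\[
\E\big[\|(\W'-\W)\y\|^2+L_{\omega'}(\y)\big]=L_\omega(\y)
\qquad\text{for all }\y\in\R^n .
\]
\end{lemma}

\begin{proof}
We have $\W'=\W(\theta)$ for a random $\theta\in\{-1,\lambda\}$ with
$\E[\theta]=0$ and $\E[\theta^2]=\lambda$. This gives the first claim. With
$\tilde\y=\C^{1/2}\y_S$ and $r=\e_i^\top\Pb\tilde\y/\sqrt{h_i}$, it also
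gives
\[
\E\|(\W'-\W)\y\|^2=\lambda b_ir^2 .
\]
For positive weights $c'$ on a set $S'\subseteq S$, least squares duality
says that
\[
\min_{\f\in\Uc}\sum_{j\in S'}c_j'(y_j-f_j)^2
=\max\Big\{2\z^\top\tilde\y-\sum_{j\in S'}\frac{c_j}{c_j'}z_j^2\ :\
\Pb\z=\z,\ \ \z_{S\setminus S'}=\zero\Big\}.
\]
Decompose a vector in the range of $\Pb$ orthogonally as
$\z=\z'+x\,\Pb\e_i/\sqrt{h_i}$. Then $z_i'=0$, $z_i=x\sqrt{h_i}$ and
$\z^\top\tilde\y=\z'^\top\tilde\y+xr$. The subtracted quadratic term is
$\|\z'\|^2+x^2$ for $\omega$. By \eqref{eq:cplus}, it is
$\|\z'\|^2/s^++x^2/\rho$ for $\omega^+$. For $\omega^-$ we must have $x=0$,
and the term is $\|\z'\|^2/s$. Writing
$L'=\max_{\z'}(2\z'^\top\tilde\y-\|\z'\|^2)$, we obtain
\[
L_\omega(\y)=L'+r^2,\qquad L_{\omega^-}(\y)=sL',\qquad
L_{\omega^+}(\y)=s^+L'+\rho r^2 .
\]
The identities $\eta s+(1-\eta)s^+=1$ and $\lambda b_i+(1-\eta)\rho=1$
finish the proof.
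\end{proof}

Every admissible step therefore respects the error allowance. To choose
steps that also make progress, we use a potential.

\begin{definition}
The capacity of a state $\omega$ is
\begin{equation}\label{eq:psi}
\Psi(\omega)=\max_{0\le q_j\le q\le1}\
\Big\{\sum_{j\in S}\big(2q_j-(1+a_j)q_j^2\big)-d(2q-q^2)-6q\Big\},
\end{equation}
where the maximum is over $q$ and $(q_j)_{j\in S}$.
\end{definition}

To interpret it, note that the sum alone has maximum
$\sum_j1/(1+a_j)$. This is the expected number of columns discarded by
independent sampling that spends the allowance $c_j$ on column $j$. The
penalty involving $d$ pays for exactness on $\Uc$, and the penalty $6q$
pays for the hard limit on the size.

For fixed $q$, the optimal choice in \eqref{eq:psi} is
$q_j=\min\{q,1/(1+a_j)\}$. The resulting function $F(q)$ is continuously
differentiable and piecewise quadratic, with
\begin{equation}\label{eq:F}
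F(0)=0,\qquad
\tfrac12F'(q)=\sum_{j\in S}\big(1-(1+a_j)q\big)_+-d(1-q)-3,\qquad
F'(1)=-6 .
\end{equation}
Here $x_+=\max\{x,0\}$. Algorithm~\ref{alg} states the whole procedure.

\begin{algorithm}[t]
\caption{Randomized elimination}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\T$, a basis of $\Uc$, and $p$
\STATE $S\leftarrow\{j:\ p_j<1,\ \T\e_j\ne\zero\}$, \quad
$k_0\leftarrow\lceil\sum_{j\in S}p_j\rceil+d+6$
\STATE $\W_0\leftarrow\T$ with the columns outside $S$ set to zero, \quad
$\W\leftarrow\W_0$
\STATE $c_j\leftarrow(1/p_j-1)\|\T\e_j\|^2$ for $j\in S$
\WHILE{$|S|>k_0$ and $\W\ne\zero$}
\STATE choose $(i,\eta,s)$ as in Lemma~\ref{l:key}
\STATE replace $(S,\W,c)$ by $\omega^-$ with probability $\eta$, and by
$\omega^+$ otherwise
\ENDWHILE
\RETURN $\W+(\T-\W_0)$
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

The key lemma provides a step with two properties. If the column is
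removed, the capacity falls by at most one. If the column is kept, the
capacity does not fall at all.

\begin{lemma}\label{l:key}
Let $\omega$ be a state with $\Psi(\omega)>1$ and $\W\ne\zero$, and let
$N=|S|$. There are admissible parameters $(i,\eta,s)$ such that
\[
\eta\ge\frac{\Psi(\omega)}{10N^2},\qquad
\Psi(\omega^-)\ge\Psi(\omega)-1,\qquad
\Psi(\omega^+)\ge\Psi(\omega).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the maximizer.}
Let $q$ and $q_j=\min\{q,1/(1+a_j)\}$ attain \eqref{eq:psi}, and put
$t=1-q$. By \eqref{eq:F} we have $0<q<1$, so $F'(q)=0$, that is,
\begin{equation}\label{eq:stationary}
\sum_{j\in S}(t-qa_j)_+=dt+3 .
\end{equation}
Define
\[
A=\sum_jq_j^2a_j>0,\qquad B=\sum_jq_j-(d+3)q,\qquad
Q=\sum_jq_j^2-dq^2 .
\]
The objective in \eqref{eq:psi} is $2B-Q-A$. Since
$q_j(1-(1+a_j)q_j)=q(t-qa_j)_+$, equation \eqref{eq:stationary} gives
$B-Q-A=0$. Also $Q\le q(B+3q)$, because $q_j\le q$. Hence
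\begin{equation}\label{eq:ABQ}
\Psi(\omega)=B=Q+A,\qquad 1<B\le Nq,\qquad A\ge tB-3q^2 .
\end{equation}
Set $\kappa=t^2/A-1/B$, so that $1+\kappa>0$. We will need the estimate
\begin{equation}\label{eq:kappa}
t+\kappa_+A/q\le3/2 .
\end{equation}
By \eqref{eq:ABQ}, $\kappa A=t^2-A/B\le3q^2-tq$. So the left side of
\eqref{eq:kappa} is at most $\max\{t,3q\}$, which suffices for $q\le1/2$.
For $q>1/2$, the bound $\kappa A\le t^2$ shows that it is at most
$t+t^2/q=t/q<1$.

\medskip
\emph{Step 2: the candidates.}
Let $I=\{i\in S:\ qa_i<th_i\}$. For $i\in I$ we have $h_i>0$, and
$q(1+a_i)<1$, so $q_i=q$. Let $\D=\mathrm{diag}(q_j^2)$, and define for
$i\in I$
\[
u_i=\frac{qb_i}t\in[0,1),\qquad
\beta_i=\frac{q^2b_i}A=\frac{qtu_i}A,\qquad
\g_i=\V\D\Pb\e_i,
\]
\[
\zeta_i=\frac{\g_i^\top\V\e_i}{h_iA},\qquad
\alpha_i=1-2\zeta_i+\beta_i .
\]
For a step at $i$, expanding the squares and using
$\sum_jq_j^2P_{ij}^2\le q^2h_i$ gives
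\begin{equation}\label{eq:quad}
\sum_jq_j^2\|\V(\theta)\e_j\|^2\le A\,(1+2\theta\zeta_i+\theta^2\beta_i).
\end{equation}
Taking $\theta=-1$ shows that $\alpha_i\ge0$. Next,
$\|\V\D\|_F^2=\sum_jq_j^4a_j\le q^2A$. Therefore
$\sum_{i\in I}\|\g_i\|^2\le q^2A$ and $\|\g_i\|^2\le q^2Ah_i$. The second
bound implies $|\zeta_i|\le\sqrt{\beta_i}$. The first applies to
\[
h_iA(1-\alpha_i)=2\g_i^\top\V\e_i-q^2\|\V\e_i\|^2\le\|\g_i\|^2/q^2 .
\]
We conclude that
\begin{equation}\label{eq:alpha}
\alpha_i\le(1+\sqrt{\beta_i})^2,\qquad
\sum_{i\in I}h_i(1-\alpha_i)_+\le1 .
\end{equation}

\medskip
\emph{Step 3: choosing the index.}
For $i\in I$ let $Y_i=t+(1-1/B)qu_i\in(0,1]$, and define the margin
\[
M_i=\min\{\alpha_i,1\}\,Y_i-(1+\kappa)\,u_i(q+tu_i).
\]
Since $qu_i(\kappa+1/B)=t\beta_i$, we have
\begin{align*}
M_i&\ge Y_i-(1-\alpha_i)_+-(1+\kappa)u_i(q+tu_i)\\
&=t(1-u_i^2)-(1-\alpha_i)_+-t\beta_i-\kappa tu_i^2\\
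&\ge t(1-u_i)-(1-\alpha_i)_+-t\beta_i-\kappa_+tu_i .
\end{align*}
We sum this over $I$ with weights $h_i$. For the first term,
\eqref{eq:stationary} gives
\[
\sum_{i\in I}h_it(1-u_i)=\sum_{j\in S}(th_j-qa_j)_+
\ge\sum_{j\in S}(t-qa_j)_+-t\sum_{j\in S}(1-h_j)\ge3 .
\]
The second term is covered by \eqref{eq:alpha}. For the last two,
$q^2\sum_{i\in I}a_i\le A$ gives $\sum_{i\in I}h_i\beta_i\le1$ and
$\sum_{i\in I}h_itu_i\le A/q$. By \eqref{eq:kappa},
\[
\sum_{i\in I}h_iM_i\ \ge\ 3-1-t-\kappa_+A/q\ \ge\ \frac12 .
\]
Choose $i\in I$ maximizing $h_iM_i$, so that $h_iM_i\ge1/(2N)$. From now on
we drop the subscript $i$ from $h,b,u,\beta,\zeta,\alpha,Y,M$. As $h\le1$
and $M\le1$, both $h$ and $M$ are at least $1/(2N)$. Moreover
$0<M\le Y-(1+\kappa)uq=t(1-\beta)$, so $\beta<1$. Then $\alpha<4$ by
\eqref{eq:alpha}, and $\alpha>0$ because $M>0$. Set
\[
\eta=\frac q{10N},\qquad s=\nu\alpha,\qquad\text{where}\quad
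\nu=\frac{1-1/B}{1+\kappa}\in(0,1).
\]
These parameters are admissible, since $\eta s<4/(10N)<h$ and
$\eta(1+b)=(q+tu)/(10N)<M\le1$. By \eqref{eq:ABQ}, they satisfy
$\eta\ge\Psi(\omega)/(10N^2)$. The inequality $\eta(1+b)<M$ also gives
\[
\alpha Y\big(1-\eta(1+b)\big)\ \ge\ \min\{\alpha,1\}Y-M
\ =\ (1+\kappa)u(q+tu).
\]
Multiply both sides by $t/(A(1+\kappa))$. Using the identities
$1-\nu+\nu\beta=tY/(A(1+\kappa))$ and $\beta(1+b)=tu(q+tu)/A$, we get
\begin{equation}\label{eq:margin}
\alpha(1-\nu+\nu\beta)\ \ge\ \frac{\beta(1+b)}{1-\eta(1+b)} .
\end{equation}

\medskip
\emph{Step 4: the column is removed.}
Write $a_j^\pm$ for the values of $a_j$ in $\omega^\pm$. By \eqref{eq:quad}
with $\theta=-1$,
\[
A^-:=\sum_{j\ne i}q_j^2a_j^-\le\frac{A\alpha}s=\frac A\nu
=A+\frac{t^2B}{B-1}.
\]
Together with $Q+A=B$, this gives
\[
Q-q^2+A^-\le B-q^2+\frac{t^2B}{B-1}=\frac{(B-q)^2}{B-1}.
\]
Let $\mu=(B-1)/(B-q)\in(0,1)$. Evaluate the objective for $\omega^-$ at the
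feasible point $\mu q$, $(\mu q_j)_{j\ne i}$. Since $q_i=q$, we obtain
\[
\Psi(\omega^-)\ge2\mu(B-q)-\mu^2(Q-q^2+A^-)\ge B-1 .
\]

\medskip
\emph{Step 5: the column is kept.}
We evaluate the objective for $\omega^+$ at the unchanged point $q$,
$(q_j)$. It suffices to show that $A^+:=\sum_jq_j^2a_j^+\le A$. From
\eqref{eq:cplus}, \eqref{eq:quad} and $2\zeta=1+\beta-\alpha$,
\begin{align*}
\frac{A^+}A
&\le\frac{1+2\lambda\zeta+\lambda^2\beta}{s^+}
+\Big(\frac1\rho-\frac1{s^+}\Big)(1+\lambda)^2\beta\\
&=\frac{(1+\lambda)(1-\beta)-\lambda\alpha}{s^+}
+\frac{(1+\lambda)^2\beta}\rho .
\end{align*}
We have $s^+=1+\lambda-\lambda\nu\alpha\le1+\lambda$ and
$\lambda/(1+\lambda)=\eta$. So the first fraction equals
\[
1-\beta-\frac{\lambda\alpha(1-\nu+\nu\beta)}{s^+}
\ \le\ 1-\beta-\eta\alpha(1-\nu+\nu\beta).
\]
The second fraction equals
\[
\frac\beta{1-\eta(1+b)}=\beta+\frac{\eta\beta(1+b)}{1-\eta(1+b)} .
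\]
By \eqref{eq:margin}, their sum is at most $1$.
\end{proof}

We now run the elimination to its end.

\begin{proof}[Proof of Theorem~\ref{t:sparse}]
In the initial state $\omega_0$ of Algorithm~\ref{alg} we have
$1/(1+a_j)=1-p_j$. Since $F'(1)<0$,
\[
\Psi(\omega_0)>F(1)=|S|-\sum_{j\in S}p_j-d-6\ge|S|-k_0 .
\]
Whenever $\Psi(\omega)>|S|-k_0$ and the loop condition holds, we have
$\Psi(\omega)>1$. Lemma~\ref{l:key} then applies, and both outcomes again
satisfy $\Psi>|S|-k_0$. So every iteration is well defined. When
$|S|=k_0+j$, an iteration removes a column with probability at least
$j/(10n^2)$. The expected number of iterations is thus at most
$10n^2(1+\ln n)$, and the algorithm stops almost surely.

At termination $\W$ has at most $k_0$ nonzero columns, and each nonzero
column of $\T-\W_0$ has $p_j=1$. The output therefore has at most
$\lceil\sum_jp_j\rceil+d+6$ nonzero columns.

Let $\omega_\ell$ and $\W_\ell$ be the state and the matrix after $\ell$
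iterations, held constant after termination. Fix $\y\in\R^n$. By
Lemma~\ref{l:step}, $\W_\ell\y$ is a martingale, and orthogonality of its
increments gives
\[
\E\|(\W_\ell-\W_0)\y\|^2=L_{\omega_0}(\y)-\E[L_{\omega_\ell}(\y)]
\le L_{\omega_0}(\y).
\]
A martingale bounded in $L^2$ converges in $L^2$. The final matrix
$\W_\infty$ thus satisfies $\E[\W_\infty\y]=\W_0\y$ and
$\E\|(\W_\infty-\W_0)\y\|^2\le L_{\omega_0}(\y)$. The output differs from
$\T$ by $\W_\infty-\W_0$, and $L_{\omega_0}(\y)$ is the bound in the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply Theorem~\ref{t:sparse} with $\T=\X^\dagger$ and with $\Uc$ the column
span of $\X$. Let $S$ index the nonzero columns of the resulting matrix
$\W$, and set $\wh(\y_S)=\W\y$. As $\W$ is independent of $\y$, we have
$\E[\W\y]=\X^\dagger\E[\y]=\w^*$. Conditioning on $\y$ and taking
$\f=\X\w^*$ gives
\[
\E\big[\|\wh(\y_S)-\wls\|^2\mid\y\big]
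\le\sum_i\Big(\frac1{p_i}-1\Big)v_i\,\xi_i^2 .
\]
Taking the expectation over $\y$ proves \eqref{eq:main}.
\end{proof}

In this application one iteration costs $O(nd^2+n\log n)$ operations. We
store $\I-\Pb$ through an orthonormal basis of its range, which has
dimension at most $d$. We maximize $F$ by sorting its breakpoints, and we
obtain all the margins from the product $\V\D\Pb$. Multiplying by the
expected number of iterations gives the running time stated in
Section~\ref{s:construction}.

Some questions remain. The best constant that can replace $6$ in
Theorem~\ref{t:main} lies between $-1$ and $6$. We do not know whether such
a design can be sampled in time nearly linear in $n$. Finally, the matrices
constructed for Theorem~\ref{t:hard} are very ill-conditioned, and better
approximations may be possible for well-conditioned ones.

\appendix

\section{Lower bounds for unbiased designs}\label{a:lower}

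\begin{proof}[Proof of Proposition~\ref{p:gj}]
We allow the design to query responses one at a time, with each decision
based on its internal randomness and the responses seen so far. Then $p_i$
is the probability of querying $i$ under the given distribution of $\y$.
Assume that $\MSE[\wh]$ is finite, and put $\sigma_i^2=\E[\xi_i^2]$ and
$\psi_i=\xi_i\one_{\{i\in S\}}$.

Whether $i$ is queried does not depend on $\xi_i$, so
$\E[\psi_i^2]=p_i\sigma_i^2$. For $i\ne j$, the event that both are queried
and $i$ comes first does not depend on $\xi_j$. So $\xi_i\xi_j$ integrates
to zero on that event, and by symmetry $\E[\psi_i\psi_j]=0$. Likewise
$(\wh-\w^*)\one_{\{i\notin S\}}$ does not depend on $\xi_i$. Using
$\E[\wh\mid\y]=\wls$, we find
\[
\E[(\wh-\w^*)\psi_i]=\E[(\wh-\w^*)\xi_i]=\sigma_i^2\X^\dagger\e_i .
\]
In particular $p_i>0$ if $v_i\sigma_i^2>0$. Bessel's inequality, applied to
each coordinate of $\wh-\w^*$, gives $\MSE[\wh]\ge\sum_iv_i\sigma_i^2/p_i$.
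It remains to subtract $\MSE[\wls]=\sum_iv_i\sigma_i^2$.
\end{proof}

Let $\dist(\y)$ be the Euclidean distance from $\y$ to the column span of
$\X$. The next lemma restricts the sets that a design can use.

\begin{lemma}\label{l:blind}
If an unbiased design satisfies \eqref{eq:uniform} and $\y\in\R^n$ vanishes
on $S_0\subseteq[n]$, then
\[
\Pr(S=S_0)\,\|\X^\dagger\y\|^2\le\epsilon\cdot\dist(\y)^2 .
\]
\end{lemma}

\begin{proof}
For a fixed $\y$, \eqref{eq:uniform} reads
$\E\|\wh(\y_S)-\X^\dagger\y\|^2\le\epsilon\cdot\dist(\y)^2$. The case
$\y=\zero$ shows that $\wh(\zero)=\zero$ almost surely. If $\y$ vanishes on
$S_0$, the estimate is therefore zero on the event $S=S_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:minimax}]
The upper bound is \eqref{eq:K}. For the lower bound, take independent
centered noise with variances $\sigma_i^2=v_i/(v_i+\epsilon)^2$.
Proposition~\ref{p:gj} and \eqref{eq:uniform} give
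$\sum_iv_i\sigma_i^2/p_i\le\sum_i(v_i+\epsilon)\sigma_i^2=K_\epsilon$. By
the Cauchy--Schwarz inequality,
\[
K_\epsilon^2=\Big(\sum_i\sigma_i\sqrt{v_i}\Big)^2\le K_\epsilon\sum_ip_i .
\]
So $\E|S|\ge K_\epsilon$, even for adaptive designs. Finally, if $|S_0|<d$,
then $\X\w$ vanishes on $S_0$ for some $\w\ne\zero$. Lemma~\ref{l:blind}
with $\y=\X\w$ gives $\Pr(S=S_0)=0$.
\end{proof}

\paragraph{The additive term in Theorem~\ref{t:main}.}
Let $\X$ be block diagonal, with one block a column of $n-d+1$ ones and the
other the identity $\I_{d-1}$. Consider an unbiased design satisfying
\eqref{eq:main}. Proposition~\ref{p:gj}, with noise in coordinate $i$ only,
gives $\Pr(i\in S)\ge p_i$. The design must also be exact when there is no
noise. As in Lemma~\ref{l:blind}, it must therefore query each of the last
$d-1$ rows almost surely. Choose an allocation that sums to $k-\frac12$ on
the first block, for an integer $k$, and to at most $\frac12$ on the
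second. The size is then at least $k+d-1=\lceil\sum_ip_i\rceil+d-1$.

\section{Proof of Theorem \ref{t:hard}}\label{a:hard}

We reduce from the following problem.

\begin{theorem}[\citealp{gr}]
Fix $\gamma\in(0,\frac12)$. Given a system $\M\thb=\bb$ of $N$ linear
equations with integer coefficients, it is NP-hard to distinguish the
following cases.
\emph{Yes:} some integer vector $\thb$ satisfies at least $(1-\gamma)N$
equations.
\emph{No:} every real vector $\thb$ satisfies at most $\gamma N$ equations.
\end{theorem}

We build a matrix with $d$ anchor rows and one more row for each equation.
Every likely sample must contain the anchors and the support of some
residual $\bb-\M\thb$. Conversely, a sparse residual will give a small
design.

\paragraph{Preprocessing.}
Let $\gamma=\delta/4$. Replace the system by $\lceil1/\gamma\rceil$ copies
on disjoint sets of variables, and let $N$ now count all the equations.
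This preserves both cases. It also ensures that $\gamma N\ge1$ and that
each column of $\M$ has at most $\gamma N$ nonzero entries. One can always
satisfy $\rank(\M)$ equations over the reals. So if $\rank(\M)>\gamma N$ we
are in the Yes case, and we output $\X=(1)$ and $\epsilon=1$. Otherwise
$r=N-\rank(\M)\ge(1-\gamma)N$.

Compute a rational $r\times N$ matrix $\G$ whose kernel is the column span
of $\M$. By changing the signs of rows, arrange that $\g=\G\bb$ is
nonnegative. The solutions of $\G\z=\g$ are exactly the residuals
$\z=\bb-\M\thb$.

By Cramer's rule, we can compute an integer $U\ge1$ of polynomial bit
length with the following properties. It bounds $\|\bb\|$ and the norms of
the columns of $\M$. Moreover, for every $E\subseteq[N]$, each of the two
systems
\[
(\M\thb)_E=\bb_E\qquad\text{and}\qquad
\big\{(\G^\top\w)_E=\zero,\ \ \g^\top\w=1\big\}
\]
has a solution of $\ell_1$ norm at most $U$ if it has a solution at all.

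\paragraph{The instance.}
Set $d=r+1$, $n=d+N$, and
\[
\epsilon=\frac{2^{-n}}{9n^2},\qquad\tau=\frac\epsilon{8nU^2},\qquad
\tau'=\frac\tau{2U},
\]
\[
\ab=\begin{pmatrix}1\\ \one_r\\ \tau\bb\end{pmatrix},\qquad
\Z=\begin{pmatrix}-(\tau'\one_r+\tau\g)^\top\\ \tau'\I_r\\ \G^\top
\end{pmatrix},\qquad
\X=\big[\,\ab\ \ \ \Lambda\Z\,\big],
\]
where $\Lambda>0$ is fixed below. We have $1\le\|\ab\|^2\le d+1\le n$.
The matrix $\Z$ has full column rank and $\Z^\top\ab=\zero$. So $\X$ has
rank $d$, and
\[
\X^\dagger\y=\big(\ab^\top\y/\|\ab\|^2,\ \ \Lambda^{-1}\Z^\dagger\y\big).
\]
Call the first $d$ rows \emph{anchors}. Their submatrix $\X_{[d]}$ is
invertible, because the Schur complement of its block $\Lambda\tau'\I_r$ is
$1+r+(\tau/\tau')\one_r^\top\g>0$. Define the matrix $\Hb$ by
$\Hb\y=\y-\X\X_{[d]}^{-1}\y_{[d]}$. It satisfies $\Hb\X=\zero$ and does not
depend on $\Lambda$. Choose an integer $\Lambda$ of polynomial bit length
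with
\begin{equation}\label{eq:Lambda}
n^2\|\Z^\dagger\|_F^2\|\Hb\|_F^2/\Lambda^2\le\epsilon/2 .
\end{equation}
The construction takes polynomial time.

\paragraph{The No case.}
Take any unbiased design satisfying \eqref{eq:uniform}, and a set $S_0$
with $\Pr(S=S_0)\ge2^{-n}$. Since $\|\X^\dagger\y\|\ge|\ab^\top\y|/n$,
Lemma~\ref{l:blind} gives
\begin{equation}\label{eq:no}
|\ab^\top\y|\le\tfrac13\dist(\y)
\qquad\text{for all $\y$ that vanish on }S_0 .
\end{equation}
If an anchor $i$ were missing from $S_0$, then $\y=\e_i$ would violate
\eqref{eq:no}. So $S_0$ consists of all the anchors and the rows of some
set $E\subseteq[N]$ of equations.

Suppose that no solution of $\G\z=\g$ is supported on $E$. Then there is a
vector $\w$ with $(\G^\top\w)_E=\zero$, $\g^\top\w=1$ and $\|\w\|_1\le U$.
The vector $\y=(\zero_d,\G^\top\w)$ vanishes on $S_0$ and has
$\ab^\top\y=\tau$. But
\[
\dist(\y)\le\|\y-\Z\w\|\le\tau+2\tau'U=2\tau,
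\]
which contradicts \eqref{eq:no}. So some residual is supported on $E$, and
$|E|\ge(1-\gamma)N$. As $d\le N+1\le(1+\gamma)N$, we conclude that
\[
k^*(\X,\epsilon)\ge d+(1-\gamma)N\ge(2-2\gamma)d\ge(2-\delta)d .
\]

\paragraph{The Yes case.}
There is a real vector $\thb$ with $\|\thb\|_1\le U$ such that
$\z_0=\bb-\M\thb$ has at most $\gamma N$ nonzero entries. Define a random
vector $\z$ as follows. For each $j$, with probability $|\theta_j|/U$ let
$\z=\z_0+U\,\mathrm{sign}(\theta_j)\M\e_j$. With the remaining probability
let $\z=\z_0$. Then $\E[\z]=\bb$ and $\G\z=\g$, and both $\|\z_0\|$ and
$\|\z-\bb\|$ are at most $2U^2$. The supports of $\z$ and $\z_0$ together
contain at most $2\gamma N$ indices. Put
\[
\ub_0=\big(\zero_d,\ \tau(\z-\bb)\big),\qquad
\f=(\one_d,\ \tau\z_0),\qquad
\ub=\ub_0-\frac{\ab^\top\ub_0}{\ab^\top\f}\,\f .
\]
Since $2\tau U^2\le1$, we have $\ab^\top\f\ge d-1\ge1$ and $\|\f\|^2\le n$.
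Also $\Z^\top\ub_0=\Z^\top\f=\zero$. It follows that
\[
\X^\top\ub=\zero,\qquad\E[\ub]=\zero,\qquad
\|\ub\|\le(1+n)\,2\tau U^2\le\epsilon/2 .
\]

Fix $\y\in\R^n$. We estimate the first coordinate of $\X^\dagger\y$ by
$(\ab+\ub)^\top\y/\|\ab\|^2$. This estimate is unbiased, and its squared
error is at most $\|\ub\|^2\dist(\y)^2\le\frac\epsilon2\dist(\y)^2$. The
vector $\ab+\ub$ is $(\one_d,\tau\z)$ minus a multiple of $\f$. So the
estimate reads only the anchors and at most $2\gamma N$ other responses.

For the remaining coordinates, draw $j$ uniformly from $[n]$ and use
\[
\Lambda^{-1}\Z^\dagger\big(\y-\Hb\y+n\,\e_j\e_j^\top\Hb\y\big).
\]
This reads only the anchors and $y_j$. Its error is
$\Lambda^{-1}\Z^\dagger(n\e_j\e_j^\top-\I)\Hb\y$, which has mean zero. By
\eqref{eq:Lambda} and $\Hb\X=\zero$, the squared norm of the error is at
most $\frac\epsilon2\dist(\y)^2$.

For random responses we condition on $\y$ and use $\dist(\y)\le\|\xib\|$.
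The design is thus unbiased and satisfies \eqref{eq:uniform}. Its size is
at most
\[
d+2\gamma N+1\le d+3\gamma N\le d+\frac{3\gamma}{1-\gamma}\,d
\le(1+\delta)d .
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{p:cov}}\label{a:cov}

Discard any zero rows of $\X$. Apply Theorem~\ref{t:sparse} to the single
row $\T=\one^\top$ and the subspace
\[
\Uc=\{(\x_i^\top\M\x_i)_{i\le n}:\ \M\in\R^{d\times d}\},
\]
which has dimension at most $d(d+1)/2$. Write the resulting random row as
$(z_1,\dots,z_n)$, and set $\wh=\sum_iz_iy_i\X^\dagger\e_i$. This estimator
is unbiased and uses at most the stated number of responses. For
$\ub\in\R^d$ put $g_i=\ub^\top\X^\dagger\e_i$, so that
$\ub^\top(\wh-\wls)=\sum_i(z_i-1)g_iy_i$. The vector
$(g_i\x_i^\top\w^*)_{i\le n}$ lies in $\Uc$. Theorem~\ref{t:sparse}
therefore gives
\[
\ub^\top\big(\Var[\wh]-\Var[\wls]\big)\ub
=\E\big[(\ub^\top(\wh-\wls))^2\big]
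\le\sum_i\Big(\frac1{p_i}-1\Big)g_i^2\,\E[\xi_i^2],
\]
which is the claimed matrix inequality.

Conversely, suppose that an unbiased estimator $\wh=\W\y$ has this
guarantee. Noiseless responses show that $\W\X=\I$ almost surely. Taking
$\y=\pm\e_i$ with a uniform random sign shows that $\W\e_i$ is almost
surely a multiple $z_i\X^\dagger\e_i$. Hence
$\X^\top\X=\sum_{i\in S}z_i\x_i\x_i^\top$.

Now fix a set $S$ with $|S|<d(d+1)/2\le n$. The Gram determinant of the
matrices $\X^\top\X$ and $\x_i\x_i^\top$, $i\in S$, is a polynomial in
$\X$. It is not identically zero: pick $j\notin S$, choose the rows in
$S\cup\{j\}$ to have linearly independent outer products, and set the other
rows to zero. For almost every $\X$, these matrices are therefore linearly
independent for all such $S$. So $|S|\ge d(d+1)/2$ almost surely. \qed

\end{document}
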